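# False Alarms from Byzantine Generals: The Complexity of Checking One Abstract Counterexample of a Send-Once Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric interval abstraction turns a threshold-guarded distributed algorithm into a finite system, whose counterexamples are lassos. We ask how hard it is to decide whether one given lasso comes from a run, fair or not, for some admissible parameter values. We answer this for *send-once* algorithms, in which no sending step lies on a control cycle. If processes keep their receive counters, the problem is NP-complete when the lasso is read up to stuttering, and EXPSPACE-complete when it is read step by step. If processes may clear these counters, the first problem becomes undecidable and the second Ackermann-complete. The NP bound rests on an unwinding theorem: it suffices to solve one circulation problem and to unwind the loop $d+2$ times, where $d$ is the number of abstract local states in the loop, whatever the number of processes.

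## I. Introduction

*Counterexample Analysis.* An abstraction has more behaviors than the system it stands for, so its counterexamples have to be examined. A counterexample to liveness is a lasso $uv^\omega$ of abstract states. For a finite system, Clarke et al. [4] unwind the loop $v$ about as many times as there are concrete states behind one of its letters, and test the resulting finite path. Parameterized systems add two difficulties:

(i) This bound grows with the parameters. A large system may follow the loop for a long time, use up some supply of processes, and then get stuck.

(ii) The lasso is a false alarm only if it fails in each of infinitely many instances.

*Parametric Interval Abstraction.* John, Konnov, Schmid, Veith, and Widder [8] verify fault-tolerant distributed algorithms by replacing every count of messages or processes with its position among thresholds such as $0,1,t+1,n-t$. They prove that parameterized model checking is undecidable even if processes do not communicate. They also remark that they know no test for the spuriousness of an abstract path. Their refinement therefore inspects single transitions and states.

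This suggests a question that appears not to have been studied: *is checking one counterexample any easier than verifying the algorithm?*

There are two ways to read a lasso. The *exact* reading, used in [8], asks for one concrete step per abstract step. The reading *up to stuttering* lets a run spend any positive number of steps in each abstract state. It suits specifications without a next-time operator, and it lets one lasso describe the same error in systems of all sizes.

*Contribution.* We consider send-once algorithms (Definition 1). Such an algorithm is *persistent* if its processes never clear their receive counters. The five algorithms verified in [8] are persistent, and so are the non-communicating processes of the undecidability proof there. Deciding whether a lasso is feasible for some admissible parameters has the following complexity.

| | exact | up to stuttering |
|---|---|---|
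| persistent send-once | EXPSPACE-complete | NP-complete |
| all send-once | Ackermann-complete | undecidable |

Thus stuttering makes the problem easier in one row and harder in the other. For persistent algorithms, counterexample analysis is decidable although model checking is not. Conversely, the algorithms in our undecidability proof are threshold automata with a decidable reachability problem [10].

We obtain the NP bound in two steps.

**Step 1: From runs to flows.** Runs along the loop are integer flows in a periodic network, subject to one budget for each shared variable.

**Step 2: From finite to infinite flows.** If the network has a circulation, then any start that survives $d$ traversals of the loop survives forever, within the same budgets.

*Related work.* Closest to our problem is the work of Baumeister et al. [2], implemented in TACO [6]. They test finite abstract error paths with a formula of linear arithmetic, and do not treat lassos. Konnov et al. [9] and Balasubramanian et al. [1] decide a fragment of temporal logic for threshold automata by searching for a short accelerated run that returns to an earlier configuration. An abstract lasso prescribes the order of all threshold crossings, and then no such short run need exist (Example 12).

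Proposition 2 is a simple case of the elimination of receive counters by Stoilkovska et al. [18]. Proposition 7 adds capacities to the flow equations of [1]. Step 2 uses extremal stationary flows and their cuts, an idea due to Orlin [15]. His flows need only be conserved from some period on, whereas ours have a prescribed start and budgets. That loops with parametric increments can multiply is known from Bozga et al. [3]. In our reduction the loop never ends, and a guard that the abstraction cannot see marks the moment at which a product is complete.

Throughout, a *round* is one traversal of the loop. It is unrelated to the communication rounds of a distributed algorithm.

## II. System Model and Abstract Lassos

*Parameters.* Parameters range over $\mathbb N_0$. A resilience condition is a quantifier-free formula of linear arithmetic, and its solutions $\mathbf p$ are *admissible*. A linear expression $N(\mathbf p)$ gives the number of processes. The *thresholds* are linear expressions $\theta_0=0,\theta_1=1,\theta_2,\dots,\theta_\mu$ that increase strictly for every admissible $\mathbf p$. They define the intervals $I_j=[\theta_j,\theta_{j+1})$, where $\theta_{\mu+1}=\infty$.

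The *standard setting* has the condition $n>3t\wedge f\le t\wedge t>0$, the size $N=n-f$, and the thresholds $0,1,t+1,n-t$. The *hybrid setting* adds a parameter $s$ with $2\le s<t$ and the threshold $s+1$.

*Processes.* A process has a status from a finite set, in which some values are initial, and it has local *receive counters*. Shared variables count sent messages. All numeric variables start at $0$. Each receive counter $r$ has a bound $e_r$, which is a sum of shared variables and parameters, such as $\mathit{nsnt}+f$. Each $r$ is declared either *kept* or *cleared*.

A *command* $(Z,\varphi,\Delta,Z')$ consists of two status values, a conjunction $\varphi$ of guards $\theta_j\le r'$ and $\theta_j>r'$, and a vector $\Delta$ of natural numbers. A process with status $Z$ executes it atomically:

1. It chooses values $r'$ with $r\le r'\le e_r$ that satisfy $\varphi$.
2. It adds $\Delta$ to the shared variables and takes status $Z'$.
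3. It stores $r'$ in each kept counter and $0$ in each cleared counter.

A system instance interleaves $N(\mathbf p)$ processes. Commands correspond to paths through the control flow automata of [8], and cleared counters correspond to their temporary variables.

**Definition 1.** An algorithm is *send-once* if no command with $\Delta\ne0$ lies on a cycle of the graph of status values. A send-once algorithm is *persistent* if all its receive counters are kept.

All algorithms below are send-once. Hence each instance has finitely many reachable states.

*Counter Systems.* A *location* is a status together with an interval for each receive counter. A *configuration* $(\kappa,\mathbf g)$ gives the number $\kappa(\ell)$ of processes in each location $\ell$ and the values $\mathbf g$ of the shared variables.

Take a location $\ell$ and a command for its status. For each $r$, choose an interval $I_{j(r)}$ that is compatible with $\varphi$ and not below the interval of $r$ in $\ell$. For cleared $r$, choose the least one. These data define a *rule* $\ell\to\ell'$ with update $\Delta$ and *guard* $\bigwedge_r\theta_{j(r)}\le e_r$. There is at most one rule for each command and pair of locations. If its source is non-empty and its guard holds, a rule can fire: it moves one process and adds $\Delta$. This defines the *counter system*.

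The abstraction $\alpha$ replaces every entry of a configuration by the name of its interval. Applying $\alpha$ along a path gives the *trace* of the path.

**Proposition 2.** A system instance and its counter system have the same traces. A guard that holds remains true. In a persistent algorithm, once a location has been non-empty, the guards of all rules entering it hold.

**Definition 3.** A path *matches* a word $W$ of abstract states if its trace is $W$. It *follows* $W$ if its trace and $W$ are both finite or both infinite, and agree after merging consecutive equal letters. The word $W$ is *exactly feasible* at $\mathbf p$ if a path from an initial configuration matches it. It is *feasible up to stuttering* at $\mathbf p$ if such a path follows it.

The two decision problems take a setting, an algorithm, and a lasso, and ask for feasibility at some admissible $\mathbf p$. Numbers are written in binary, and an abstract state lists only its non-empty locations. A lasso is spurious in the sense of [8] precisely if it is nowhere exactly feasible. As there, fairness is not part of this notion.

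Shared variables never decrease. If the interval of one of them varies along $v$, then already $uv^2$ is infeasible. We assume from now on that this does not happen.

## III. Hardness of Counterexample Analysis

### A. Feasibility up to Stuttering

**Theorem 4.** In the hybrid setting, feasibility of lassos up to stuttering is undecidable for send-once algorithms, and NP-hard for persistent ones.

The proof is in Appendix A. In each round, the lasso draws $\theta_j$ processes from a supply of size $A$ and one process from a supply of size $B$. Each of these processes increments a shared variable $y$. Used processes can be recycled once $n-t\le y+f$, and the stem makes this happen exactly when both supplies are exhausted. The run is therefore infinite only if the supplies run out at nearly the same time, which relates $A$ to $\theta_jB$. Because of the summand $f$, the guard becomes true while $y$ stays in its interval.

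### B. Exact Feasibility

**Theorem 5.** In the standard setting, exact feasibility of lassos is Ackermann-hard for send-once algorithms. It is EXPSPACE-hard even without shared variables and receive counters.

The proof is in Appendix B. An exact lasso can demand that exactly one of several moves occurs without revealing which. This suffices to run a vector addition system with states (VASS), one transition per round.

**Remark 6.** In both constructions, the first letter abstracts an initial configuration. Each pair of consecutive letters is produced by an unguarded rule from some configuration, possibly unreachable, with $f=t$ and large $n$. Thus the lassos are paths of the abstract system of [8], and none of their transitions is uniformly spurious.

## IV. Unwinding Scheme

In this section the algorithm is persistent and $\mathbf p$ is admissible. Proofs are in Appendix C.

### A. Moving Inside an Abstract State

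A location is *loose* in an abstract state $w$ if its interval in $w$ contains at least two numbers. Loose locations are non-empty, since $I_0=\{0\}$.

**Proposition 7.** Let $\sigma$ be reachable and $\alpha(\sigma)=\alpha(\sigma')=w$. There is a path from $\sigma$ to $\sigma'$ inside $w$ if and only if $\sigma'-\sigma$ is the total effect of a multiset of rules between loose locations of $w$.

### B. Loops as Periodic Networks

Up to stuttering, a non-constant loop can be written in *reduced* form $v=w_0\cdots w_{k-1}$, with $w_i\ne w_{i+1}$ for all $i$ modulo $k$. Let $L$ be the set of locations that are non-empty somewhere in $v$. Put $d=|L|$ and $P=2k$. For each $i$, fix a location $c_i$ whose interval differs between $w_i$ and $w_{i+1}$.

The network $G$ has nodes $(\ell,y)\in L\times\mathbb Z$, where $y$ is the *layer*. Its arcs have bounds $\mathrm{lo}$ and $\mathrm{hi}$, and repeat with period $P$.

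- A *holding arc* leads from $(\ell,y)$ to $(\ell,y+1)$. Its value must lie in the interval of $\ell$ in $w_i$ if $y=2i$, and in $w_{i+1}$ if $y=2i+1$.
- Layer $2i$ contains a *rule arc* for each rule between two distinct loose locations of $w_i$.
- Suppose the interval of $c_i$ falls. Then layer $2i+1$ contains a rule arc for each rule from $c_i$ to another location of $L$. In addition, the holding arc entering $(c_i,2i+1)$ must carry the least value of its interval, and the one leaving must carry one less.
- If the interval of $c_i$ rises, we use the rules into $c_i$, the greatest value, and one more.

Rule arcs have bounds $0$ and $\infty$. A rule arc is *sending* if its update is non-zero. Taking layers modulo $P$ gives a finite network $G^\circ$.

**Definition 8.** The loop $v$ is *balanced* at $\mathbf p$ if $G^\circ$ has an integer circulation within its bounds.

The circulation need not consist of $N(\mathbf p)$ processes, and it need not be reachable.

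A *$K$-round flow from $\kappa$* assigns integers within the bounds to the arcs that start in layers $0,\dots,KP-1$. Its net outflow is $\kappa(\ell)$ at $(\ell,0)$ and zero at the other nodes of these layers. Its *cost* is the vector obtained by summing value times update over all rule arcs.

**Proposition 9.** Let $\sigma=(\kappa,\mathbf g)$ be reachable with $\alpha(\sigma)=w_0$, and let all guards of rules within $L$ hold at $\sigma$.

(i) A path from $\sigma$ that follows $v^Kw_0$, and stops on entering the last letter, yields a $K$-round flow from $\kappa$. Its cost is the increase of the shared variables.

(ii) If a $K$-round flow from $\kappa$ has cost $\mathbf c$, and $\mathbf g+\mathbf c$ lies in the intervals of $w_0$, then some path from $\sigma$ follows $v^Kw_0$.

### C. The Unwinding Theorem

**Theorem 10.** For a persistent algorithm and a reduced loop $v$, the lasso $uv^\omega$ is feasible up to stuttering at $\mathbf p$ if and only if

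(a) $uv^{d+2}$ is feasible up to stuttering at $\mathbf p$, and

(b) $v$ is balanced at $\mathbf p$.

If the loop cannot be continued, some cut of the network is overloaded. The circulations with the most and the fewest processes let us move such a cut into the first $d$ rounds, where (a) excludes it.

**Corollary 11.** Given a persistent algorithm and a lasso, one can construct in polynomial time an existential Presburger formula that defines the parameters at which the lasso is feasible up to stuttering. Hence feasibility up to stuttering is NP-complete for persistent algorithms.

**Example 12.** Consider the standard setting with $t\ge3$, $f=t$, and large $n$. Take a directed ring of $3m$ locations, $m\ge2$, with a group of two or three processes on every third location. A round advances the groups by one location, one after another, and does so three times. In each advance, the next location becomes non-empty and then the current one becomes empty. Groups are never adjacent, so they keep their sizes, which the trace does not show.

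A stem can fix the sizes by using *passages*. A passage leads through two auxiliary locations, the first of which becomes empty in the step in which the second becomes non-empty. Each use carries exactly one process. Let exactly one group have size three.

- The configuration at the start of a round recurs only after a multiple of $m$ rounds. Take one ring for each prime $m\le M$. The lasso is feasible and has size polynomial in $M$, but recurrence takes $e^{(1+o(1))M}$ rounds.
- In a single ring, replace the rule entering the initial position of the large group by a passage. Let each round use it twice and thereby empty its source. The loop is balanced, by groups of size two. The word $uv^{m-1}$ is feasible up to stuttering, but $uv^\omega$ is not. Since $d=3m+2$, the bound in Theorem 10 is optimal up to a constant factor.

## V. Deciding Exact Feasibility

An exact round has a fixed number of steps. A counter that crosses a threshold in the loop therefore stays close to that threshold and fits into a finite control. The other counters only have to remain in fixed intervals, which a VASS can enforce.

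**Theorem 13.** Exact feasibility of lassos is EXPSPACE-complete for persistent algorithms and Ackermann-complete for send-once algorithms.

## VI. Conclusions

For send-once algorithms, the spuriousness test missing from [8] exists, but it is expensive. For persistent algorithms, reading the lasso up to stuttering reduces the test to one query in linear arithmetic, which also describes all parameter values at which the lasso is feasible. With cleared receive counters, no test up to stuttering exists.

We leave open the case of persistent counters combined with sending steps on cycles, the addition of justice constraints on receive counters, and whether the undecidability in Theorem 4 holds in the standard setting.

## Appendix A. Undecidability up to Stuttering

In Appendices A and B all receive counters are cleared, so locations are status values. The only initial location is *pool*. A guard $n-t\le y+f$ is implemented by a cleared counter with bound $y+f$. Rules have no guard or update unless one is stated.

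*Arithmetic.* A *bracket* $(A,B,\lambda)$, where $\lambda$ is one of two symbols $a,b$, is the constraint
$$\lambda B\le A\le\lambda(B+1).$$
A *bracket system* consists of linear equations and brackets over unknowns in $\mathbb N_0$, and no unknown occurs twice in its brackets. It is *solvable* if it has a solution for some integers $3\le a<b$.

**Proposition 14.** Solvability of bracket systems is undecidable.

*Proof.* We use Gödel's coding by Chinese remainders. Solvability over $\mathbb N_0$ of linear equations together with products $z_i=x_iy_i$, $1\le i\le m$, is undecidable [14]. The numbers $M_i=1+i\,m!\,a^2$ are pairwise coprime. Replace the $i$-th product by
$$x_i<a,\quad y_i<a,\quad z_i<M_i,\quad b=x_i+M_iq_i,\quad by_i=z_i+M_iq_i'.$$
These conditions give $z_i\equiv x_iy_i \pmod{M_i}$ with both sides below $M_i$, so they imply the product. Conversely, given a solution of the original system, choose $a\ge3$ above all $x_i,y_i$. Then choose $b>a$ with $b\equiv x_i\pmod{M_i}$ for all $i$, and take $q_i'=q_iy_i$.

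With auxiliary unknowns, only linear equations and equations $A=\lambda B$ remain. The brackets $(R,0,\lambda)$ and $(R,1,\lambda)$ force $R=\lambda$. Then $A=\lambda B$ is equivalent to the brackets $(A,B,\lambda)$ and $(A+R,B,\lambda)$. Finally, give each argument of a bracket a fresh unknown. ∎

We now prove Theorem 4. Fix a bracket system. In the hybrid setting, put $a=\theta_2=s+1$ and $b=\theta_3=t+1$.

*Gates.* Some locations are *gates*. Every rule has a gate at exactly one end, and every letter of the lasso has at most one non-empty gate. A rule can thus fire only while its gate opens, is open, or closes.

For a gate $\gamma$ whose only outgoing rule leads to $x$, the word $\mathrm{fill}(\gamma,x,j)$ gives the pair $(\gamma,x)$ the intervals
$$(I_0,I_0),\ (I_1,I_0),\ (I_1,I_1),\ \dots,\ (I_1,I_{j-1}),\ (I_0,I_j).$$
For $j=1$ this word has three letters. Other intervals do not change unless stated. A path that follows the word moves exactly $\theta_j$ processes through $\gamma$, because $x$ enters $I_j$ as the gate closes. Such a path exists whenever these processes can be supplied: keep one or two of them in $\gamma$, which is allowed as $s\ge2$. If instead the rules at $\gamma$ are $x\to\gamma\to x'$, the reversed word *drains* the $\theta_j$ processes from $x$ to $x'$.

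*The stem.* There is a location for each unknown, a location $\mathit{pad}_C$ for each constraint $C$, and two locations *bulk* and *trash*. We call these *piles*. Further locations are $x_0$, $x_1$, and *end*.

For $x_0$, $x_1$, and each pile, there is a gate $\gamma_x$ with rules $\mathit{pool}\to\gamma_x\to x$. A gate *door* has a rule from *pool*, and rules to all piles and to *end*. Each constraint $C$ has shared variables $(y_C,y_C')$. We write equations with non-negative coefficients and use these updates:

| rule | $C$ is $c_0+\sum c_XX=c_0'+\sum c'_XX$ | $C$ is $(A,B,\lambda)$ |
|---|---|---|
| $\gamma_{x_0}\to x_0$ | $(1,1)$ | $(1,1)$ |
| $\gamma_{x_1}\to x_1$ | $(c_0,c_0')$ | $(2,0)$ |
| $\gamma_X\to X$ | $(0,0)$ | $(0,1)$ if $X=A$ |
| $\mathit{door}\to X$ | $(c_X,c'_X)$ | $(0,1)$ if $X\in\{A,B\}$ |
| $\mathit{door}\to\mathit{pad}_C$ | $(1,1)$ | $(1,1)$ |
| $\mathit{door}\to\mathit{bulk}$ | $(2,2)$ | $(2,2)$ |
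| $\mathit{door}\to\mathit{end}$ | $(1,1)$ | $(0,1)$ |

The stem $u$ has three parts.

1. The word $\mathrm{fill}(\gamma_{x_0},x_0,3)$. In its first step *pool* falls from $I_4$ to $I_3$. All shared variables change their intervals together with $x_0$.
2. The word $\mathrm{fill}(\gamma_{x_1},x_1,1)$, and $\mathrm{fill}(\gamma_x,x,3)$ for each pile $x$.
3. The door opens. It then closes while *end* enters $I_1$. In that step all $y_C'$ enter $I_4$, and so do the $y_C$ of equations.

Consider a path that follows $u$. Its first step forces $n-f=n-t$, so $f=t$. After part 2 each pile holds exactly $b$ processes. Call the excess over $b$ the *content* of a pile, and assign to each unknown its content after part 3.

Variables that enter $I_4$ in the last step then equal $n-t$. Hence all equations hold. For a bracket, the table gives $y_C'-y_C=A+B+b-1$, that is,
$$y_C+f+A+B=n-t. \tag{1}$$

Conversely, every solution of the equations arises in this way, for any $3\le a<b$ and with content $b$ in *trash*. Take $f=t$. Choose the contents of the pads so that all $y'_C$ would end at one value $m$ if *bulk* had content $0$. Give *bulk* content $D$, and put $n-t=m+2D$. The pool starts with $m+2D$ processes and loses $D$ plus a constant. For large $D$ it stays in $I_3$ after the first step, and $n>3t$. No other location reaches $n-t=N$ processes, and no shared variable reaches $n-t$ before the last step.

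*The loop.* For each bracket $C=(A,B,\lambda)$ and each $X\in\{A,B\}$, add gates $\mathit{in}_X,\mathit{out}_X$, a location $\mathit{buf}_X$, and rules
$$X\to\mathit{in}_X\to\mathit{buf}_X\to\mathit{out}_X\to\mathit{trash}\to\mathit{in}_X .$$
The first rule increments $y_C$. The last has the guard $n-t\le y_C+f$. No rule with an update lies on a cycle, so the algorithm is send-once.

The loop $v$ treats the brackets in turn. If $\lambda=\theta_j$, it performs $\mathrm{fill}(\mathit{in}_A,\mathit{buf}_A,j)$, drains $\mathit{buf}_A$, performs $\mathrm{fill}(\mathit{in}_B,\mathit{buf}_B,1)$, and drains $\mathit{buf}_B$. Piles remain in $I_3$, so contents cannot become negative. By (1), the guard of $C$ holds exactly when the contents of both its piles are used up. Also $y_C\le n-t-f$, so $y_C$ remains in $I_3$.

Suppose a path follows $uv^\omega$. In rounds $1,\dots,B$, pile $B$ is not yet used up when $\mathit{buf}_A$ is filled. These fillings come from pile $A$, so $\lambda B\le A$. If $A>\lambda(B+1)$, the guard would be false throughout $B+1$ rounds, and pile $B$ would have to supply $B+1$ processes. Hence every bracket holds.

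Conversely, suppose the brackets hold. For each of them, the first $B$ rounds draw on the two piles. Round $B+1$ begins with the remaining $A-\lambda B\le\lambda$ processes of pile $A$. From then on the guard holds, and *trash*, whose content is at least $b\ge\lambda$ before each filling, supplies all further processes.

Thus $uv^\omega$ is feasible up to stuttering if and only if the bracket system is solvable.

For NP-hardness, take a system without brackets, which is an instance of integer programming. Add a self-loop at *end*, and let $v$ be the last letter of $u$. The algorithm has no receive counters, so it is persistent, and the analysis of the stem applies unchanged. ∎

## Appendix B. Lower Bounds for Exact Feasibility

We prove Theorem 5. Take a VASS in which each transition increments or decrements one counter by one. Deciding whether a state $q_f$ can be reached from $(q_0,\mathbf 0)$ is EXPSPACE-hard [13]. Deciding whether $(q_f,\mathbf 0)$ can be reached is Ackermann-hard [5], [11].

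*Stores and transfers.* Write each transition as $\tau=(q_\tau,e_\tau,q'_\tau)$. Its *transfer* $e_\tau$ is $\mathit{pool}\to x$ for an increment of $x$, and $x\to\mathit{trash}$ for a decrement. Add the *final transition* $(q_f,z\to z,q_f)$.

The *stores* are the following locations: *pool*, *trash*, $z,h_1,h_2,h_3$, the states and counters of the VASS, and $\mathit{pick}_\tau,\mathit{done}_\tau$ for each $\tau$. Each transfer $e=(x\to x')$ used below has two locations of its own, with rules
$$x\to\mathit{gate}_e\to x',\qquad \mathit{rest}_e\to\mathit{gate}_e\to\mathit{rest}_e.$$
A location *door* has a rule from *pool*, and rules to all other stores and to all $\mathit{rest}_e$.

Rules entering *door* or *trash* increment a shared variable $y$. Nothing enters *pool* or leaves *trash*, so the algorithm is send-once. The only guard is $n-t\le y+f$, on the rule $z\to\mathit{gate}_{z\to z}$.

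*Loading.* With $t=f=2$, send processes through the door one at a time. Send three to each store other than *pool*, store by store, and then one to each $\mathit{rest}_e$. Let $c$ be their number. The trace is the same for all $N\ge c+5$, and the stem begins with it.

In any path that matches this trace, the steps alternately enter and leave the door. The first step takes *pool* from $I_3$ to $I_2$, so $f=t$. The first store receives the first three processes and enters $I_2$ with the third, so $t=2$. Exactly $c$ processes leave *pool*, and the last letter needs all of them in the places just listed. Hence the configuration is the intended one, with $y=c+3$.

From now on all stores and $y$ remain in $I_2=[3,N)$. The *content* of a store is its counter minus $3$.

*Selection.* For a set $E$ of transfers, the word $[E]$ first opens their gates one by one: $\mathit{rest}_e$ enters $I_0$ as $\mathit{gate}_e$ enters $I_1$. It then repeats the current letter for two steps, and closes the gates one by one.

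The two middle steps use rules between non-empty locations, that is, between stores and open gates. Each open gate holds exactly one process before these steps and after them, and it cannot become empty in between. So the first step enters a gate and the second leaves the same gate. Thus $[E]$ performs exactly one transfer of $E$. Any transfer whose source has positive content and whose guard holds can be chosen.

The stem ends with $[\mathit{pool}\to q_0]\,[\mathit{pool}\to z]$. The pool then has content $U=N-c-5$, which can be any natural number.

*The loop.* A round begins with the selection among all transfers $q_\tau\to\mathit{pick}_\tau$. It continues, for each $\tau$, with the block
$$[\mathit{pick}_\tau\to h_1,\ z\to h_2]\quad[e_\tau,\ h_2\to h_3]\quad[h_1\to\mathit{done}_\tau,\ h_3\to z].$$
It ends with the selection among all transfers $\mathit{done}_\tau\to q'_\tau$.

A block starts with content one in $z$ and zero in $h_1,h_2,h_3$. If it selects $\mathit{pick}_\tau\to h_1$, it must continue with $e_\tau$ and $h_1\to\mathit{done}_\tau$. If it selects $z\to h_2$, it must continue with $h_2\to h_3$ and $h_3\to z$, since selecting $e_\tau$ would block its third selection. In that case the block has no effect. The last selection of the round forces the block of the picked transition to take the first course. So each round executes exactly one enabled transition, and every enabled transition can be executed.

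At most $2U$ original transitions can occur, so an infinite path uses the final one. The contents of *pool*, *trash*, and the VASS counters sum to $U$. Moreover, $y$ equals $c+3$ plus the content of *trash*, so $y\le N-2$. The guard says $y\ge N-2$. It therefore holds exactly when *pool* and all VASS counters have content zero.

Hence feasibility implies that $(q_f,\mathbf 0)$ is reachable. Conversely, given a run to $(q_f,\mathbf 0)$, let $U$ be its number of increments, simulate it, and repeat the final transition forever.

If we delete $y$ and the guard, the same argument shows that the lasso is feasible if and only if $q_f$ is reachable. ∎

## Appendix C. Detailed Proofs

*Proof of Proposition 2.* A step of an instance fires the corresponding rule, since $\theta_{j(r)}\le r'\le e_r$. Conversely, a sequence of rules is realized by always choosing $r'=\theta_{j(r)}$. Guards remain true because $e_r$ never decreases.

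In a persistent algorithm, the guard of a rule depends only on its target. A location that has been non-empty is either initial, in which case this guard is trivial, or has been entered by a rule with this guard. ∎

*Proof of Proposition 7.* Self-loops have no effect. Any other step inside $w$ changes two counters within their intervals, so its ends are loose.

Conversely, take such a multiset $R$. Its guards hold by Proposition 2. Cycles of rules have no effect, since the algorithm is send-once, so we may assume that $R$ is acyclic. If $R$ is non-empty, take a maximal path $\ell_0\to\dots\to\ell_m$ in it.

No rule of $R$ enters $\ell_0$. Its counter is therefore larger in $\sigma$ than in $\sigma'$, and so above the minimum of its interval. Likewise the counter of $\ell_m$ is below its maximum, which may be infinite. Let $i\ge1$ be least such that $\ell_i$ is below its maximum. Then $\ell_{i-1}$ is above its minimum, because it is either $\ell_0$ or a loose location at its maximum.

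Fire $\ell_{i-1}\to\ell_i$. The counters stay in their intervals, and the shared variables stay between their values in $\sigma$ and $\sigma'$. Induction on $|R|$ completes the proof. ∎

*Proof of Proposition 9.* For (i), record the rules fired inside $w_i$ in layer $2i$ of the current round, omitting self-loops. Record the step to $w_{i+1}$ in layer $2i+1$, and the counter values on the holding arcs.

For (ii), realize each even layer by Proposition 7. In layer $2i+1$, conservation at $c_i$ shows that the rule arcs carry exactly one unit. Fire that rule. Its guard holds by assumption, and its source is non-empty because the resulting counters are non-negative. The shared variables stay between $\mathbf g$ and $\mathbf g+\mathbf c$. ∎

*Circulations.* Write $\delta^+X$ and $\delta^-X$ for the arcs leaving and entering a node set $X$. Hoffman's theorem [17, Ch. 11] concerns a finite network with integer bounds $\mathrm{lo}\le\mathrm{hi}$, where $\mathrm{hi}$ may be infinite. It states that an integer circulation exists if and only if $\mathrm{hi}(\delta^+X)\ge\mathrm{lo}(\delta^-X)$ for all $X$. In particular, an integer circulation exists whenever a rational one does.

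*Proof of Theorem 10.* Suppose a path follows $uv^\omega$. Then (a) holds. As the instance is finite, two rounds after the first begin in the same configuration. Proposition 9(i) gives a flow between them. Its average over the rounds is a rational circulation of $G^\circ$, which gives (b).

Now assume (a) and (b). Take a path that follows $uv^{d+2}$, and let $\sigma=(\kappa,\mathbf g)$ begin its second round. Every location of $L$ has been non-empty by then, so Proposition 9 applies to $\sigma$. It gives a $d$-round flow $F$ from $\kappa$ whose cost, added to $\mathbf g$, lies in the intervals of $w_0$.

We show that for every $K>d$ there is a $K$-round flow from $\kappa$ whose cost is componentwise at most that of $F$. By Proposition 9(ii), paths from $\sigma$ then follow $v^Kw_0$ for all $K$. For large $K$ two rounds begin in the same configuration, and repeating the part between them gives the required infinite path.

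*The finite network.* Cap all holding arcs by one constant that exceeds the values of $F$ and of some circulation. From now on $G$ and $G^\circ$ carry these caps.

Build a network $H$ from layers $0,\dots,KP-1$ of $G$ and a new root. The holding arcs from the last layer end in the root. A *supply arc* leads from the root to each $(\ell,0)$, with both bounds equal to $\kappa(\ell)$. In $H$ only, each sending arc has its value in $F$ as upper bound, and this bound is $0$ beyond the first $d$ rounds.

A circulation of $H$ is a flow of the desired kind. By Hoffman's theorem, applied to sets and to their complements, it suffices to show that
$$c^+(S)=\mathrm{hi}(\delta^+S)-\mathrm{lo}(\delta^-S),\qquad c^-(S)=\mathrm{hi}(\delta^-S)-\mathrm{lo}(\delta^+S)$$
are non-negative for every node set $S$ without the root. This holds if $S$ lies below layer $dP$, because $F$, extended to the supply arcs, is conserved on $S$ and respects the bounds of all arcs at $S$.

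*The inequality for $c^+$.* The *population* of a circulation of $G^\circ$ is its total value on the holding arcs from layer $P-1$ to layer $0$. The caps bound it. Choose an integer circulation $z$ of maximum population, and extend it periodically to $G$.

The *residual graph* contains each arc of $G$ with $z<\mathrm{hi}$, and the reverse of each arc with $z>\mathrm{lo}$. Let $T$ be the set of nodes reachable from layer $0$ in this graph. Arcs entering $T$ have $z=\mathrm{lo}$. Arcs leaving $T$ have $z=\mathrm{hi}$, so they are holding arcs, and their bounds in $G$ and $H$ agree.

The set $T$ lies below layer $dP$. Otherwise a residual path visits layers $0,P,\dots,dP$ in this order, and two of these $d+1$ visits are at the same location. The part between them projects to a closed residual walk in $G^\circ$. This walk crosses from layer $P-1$ to layer $0$ more often than it crosses back, and so does one of its simple cycles. Sending one unit around that cycle increases the population, a contradiction.

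Summed over the layers of $G^\circ$, the values of $z$ on rule arcs form a circulation on the graph of locations. Since the algorithm is send-once, $z$ vanishes on sending arcs. Hence $z$ respects all bounds of $H$ outside the supply arcs. Let $z_0(\ell)$ be its value on the holding arc of $G$ that enters $(\ell,0)$. Conservation of $z$ gives
$$c^+(S)=\sum_{\delta^+S}(\mathrm{hi}-z)+\sum_{\delta^-S}(z-\mathrm{lo})+\sum_{(\ell,0)\in S}\bigl(z_0(\ell)-\kappa(\ell)\bigr), \tag{2}$$
where the second sum omits the supply arcs. All terms of the first two sums are non-negative.

Replace $S$ by $S\cap T$ in (2). The third sum does not change, since $T$ contains layer $0$. An arc that leaves $S\cap T$ but not $S$ leaves $T$, and contributes zero. An arc that enters $S\cap T$ but not $S$ enters $T$, and also contributes zero. As $S\cap T$ lies below layer $dP$,
$$c^+(S)\ge c^+(S\cap T)\ge0 .$$

*The inequality for $c^-$.* Now choose $z$ of minimum population, and let $T$ be the set of nodes from which layer $0$ is reachable in its residual graph. A residual path from layer $dP$ down to layer $0$ would give a cycle that decreases the population. So $T$ again lies below layer $dP$. This time, arcs entering $T$ are holding arcs with $z=\mathrm{hi}$, and arcs leaving $T$ have $z=\mathrm{lo}$. Omitting the supply arcs from the first sum, we have
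$$c^-(S)=\sum_{\delta^-S}(\mathrm{hi}-z)+\sum_{\delta^+S}(z-\mathrm{lo})+\sum_{(\ell,0)\in S}\bigl(\kappa(\ell)-z_0(\ell)\bigr).$$
The same comparison gives $c^-(S)\ge c^-(S\cap T)\ge0$. ∎

*Proof of Corollary 11.* Only locations that occur in the lasso matter, and there are polynomially many rules between them.

For a finite word, merge consecutive equal letters. Introduce variables for two configurations per letter, both abstracted to that letter and related as in Proposition 7. Looseness is a linear condition on $\mathbf p$. Join consecutive letters by a disjunction over single rules, including their guards. Require that $\mathbf p$ is admissible and the first configuration is initial. By induction along the word, this formula expresses feasibility up to stuttering.

For a non-constant loop, reduce it, take the formula for $uv^{d+2}$, and add the linear constraints for a circulation of $G^\circ$. Theorem 10 gives correctness.

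For a constant loop $w$, take the formula for $uw$ with last configuration $\sigma$. Require in addition one step inside $w$ from $\sigma$ to some $\sigma'$, and a path inside $w$ from $\sigma'$ back to $\sigma$. This is correct because each instance is finite.

Satisfiability of existential Presburger formulas is in NP, and Theorem 4 gives hardness. ∎

*Proof of Theorem 13.* Theorem 5 gives the lower bounds. For the upper bounds we use three known results.

- The solutions over $\mathbb N_0$ of a linear system are the sums of one minimal solution and any number of minimal non-zero solutions of the homogeneous system. These minimal solutions have at most exponential entries [16].
- For a VASS of dimension $D$ with $Q$ states and entries bounded by $M$, whether some run visits a given state infinitely often is decidable in nondeterministic space $2^{O(D\log D)}(\log Q+\log M)$ [7].
- VASS reachability is decidable in Ackermannian time [12].

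Let $v=w_0\cdots w_{k-1}$, not necessarily reduced. A formula of polynomial size, with one rule per step, describes the pairs $(\mathbf p,\sigma)$ such that a path from an initial configuration matches $uvw_0$ and ends in $\sigma=(\kappa,\mathbf g)$. We must decide whether a path from one such $\sigma$ matches $v^\omega$. Only locations that are non-empty somewhere in $v$ matter.

Call a location *pinned* if its interval varies along $v$. At a position just before a change, its counter has the same value in every round, namely an end of the interval. So this counter always differs from $\kappa(\ell)$ by at most $2k$. For each pinned $\ell$ and each offset $|o|\le2k$, guess the interval that contains $\kappa(\ell)+o$, if there is one. Add these guesses to the formula.

Build a VASS whose control holds the position in $v$ and the offsets of the pinned locations. For every other location and every shared variable, it has a counter for the distance to each finite end of the interval. A transition applies a rule whose source is non-empty in the current letter, provided that the new offsets fit the next letter. Apart from guards, its runs are exactly the paths that match $v^\omega$.

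The possible initial vectors are defined by the formula. Guessing the truth values of its atoms and adding slack variables turns it into a linear system. By the first result, a preliminary phase of the VASS can generate these vectors. The VASS has polynomial dimension, and its size and entries are at most exponential.

If the algorithm is persistent, all relevant guards hold from $\sigma$ on, by Proposition 2. We ask whether a state outside the preliminary phase can be visited infinitely often. The second result and Savitch's theorem give EXPSPACE.

In general, add a flag and a counter for each atomic guard $\theta_j\le e_r$. The counter starts at $\max(0,\theta_j-e_r)$, evaluated at $\sigma$. While the flag is off, a rule that raises $e_r$ by $c$ may subtract up to $c$ from the counter. The flag may be set at any time, which freezes the counter. A rule requires the flags of its atomic guards.

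If all flagged counters are zero, then every guard was true when it was used. Conversely, every path can be simulated in this way, by subtracting as much as possible and setting each flag at zero. Since instances are finite, the lasso is feasible if and only if, for some guesses, the VASS reaches a configuration that is outside the preliminary phase, has all flagged counters zero, and lies on a non-empty cycle.

This is a reachability question. Duplicate the counters, and update both copies up to a guessed moment. Then update one copy for at least one step, ending in the same control state. Finally decrement the two copies of each unflagged counter together, and ask for the zero vector. The reduction is elementary, so the third result gives the Ackermannian bound. ∎
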